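# Weighted Model Counting in Two-Variable Logic with $p$ 1-Types: Degree $7p/8+O(1)$ with Counting Quantifiers, $p/2+O(1)$ without

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted First-Order Model Counting (WFOMC) asks for the total weight of the models of a sentence on $n$ elements. For two-variable logic with counting quantifiers (C²) it takes time polynomial in $n$. In the worst case, the known methods visit all $\Theta(n^{p-1})$ vectors that distribute the elements among the $p$ valid 1-types. We show that this enumeration can be avoided. For a fixed C² sentence in a Scott-style normal form, with fixed rational symmetric weights, we compute WFOMC exactly in $O(n^{7p/8+4})$ bit operations. The counting thresholds affect only the hidden constant. For universally quantified FO² sentences the exponent is $\lceil p/2\rceil+2+o(1)$. Cardinality constraints on predicates of total arity $\kappa$ add $\kappa$ to both exponents. Modulo counting quantifiers multiply $p$ by the product of their moduli.

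## Introduction

Statistical relational models describe large probability distributions with a few first-order formulas. Exact inference in many of them reduces to computing
$$\mathrm{WFOMC}(\Phi,w,n)=\sum_{\omega\models\Phi}w(\omega),$$
where $\omega$ ranges over the interpretations on a domain of size $n$. The weights are *symmetric* if $w(\omega)$ is a product with a factor $w(P)$ for each true ground atom of a predicate $P$ and a factor $\bar w(P)$ for each false one. A sentence is *domain-liftable* if this sum can be computed in time polynomial in $n$.

Malhotra and Serafini (2022) give a closed form that shows domain-liftability of C² with cardinality constraints. Like the formula of Beame et al. (2015), which it extends, it sums over vectors that record how many elements have each 1-type. With $p$ 1-types there are $\Theta(n^{p-1})$ such vectors, and a term can have on the order of $n^2$ bits. Term-by-term evaluation thus costs about $n^{p+1}$ bit operations, even before counting quantifiers enlarge the set of types.

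We evaluate these sums without listing their terms. For a fixed sentence with $p$ valid 1-types and fixed rational symmetric weights, we obtain the following.

1. *C² has degree at most $7p/8+4$.* This holds for all sentences in the normal form (3) below, to which every C² sentence reduces. Neither $p$ nor the exponent depends on the thresholds. For $p>40$ the entire computation is asymptotically shorter than the list of vectors. Note that six predicates can already give $p=64$.
2. *Universal FO² has degree at most $\lceil p/2\rceil+2+o(1)$.* This improves on term-by-term evaluation for every $p\ge4$.
3. *Both bounds extend to richer constraints.* Cardinality constraints, or tabulated weights on cardinalities, add the total arity of the predicates involved. Modulo counting quantifiers multiply $p$ by the product of their moduli.

These are asymptotic results, and the hidden constants grow quickly with the sentence.

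After reviewing related work, we treat universal formulas, cardinality constraints, counting quantifiers and modulo counting quantifiers, in one section each. Two algebraic lemmas are proved in the appendix.

## Related Work

Van den Broeck (2011) proved that universal FO² is domain-liftable, and Van den Broeck, Meert and Darwiche (2014) added existential quantifiers by Skolemization. Beame et al. (2015) expressed the count as a sum over 1-type vectors. Kuželka (2021) proved domain-liftability of C², treating cardinality constraints by interpolation. Malhotra and Serafini (2022) derived their closed form for the same fragment by inclusion-exclusion.

Later work studies the degree of the polynomial. Tóth and Kuželka (2024) reduced its dependence on the thresholds from exponential to quadratic. Sun et al. (2026) made the dependence linear and added modulo counting quantifiers. Both methods still enumerate the 1-type vectors. The algorithms of van Bremen and Kuželka (2021) and Zheng et al. (2026) avoid part of the enumeration when several 1-types interact with the others in the same way, but they guarantee no saving in general. For universal sentences one could also apply the matrix multiplication method of Williams (2005). Its exponent would be about $2p/3$ even with quadratic-time matrix multiplication.

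Several of our tools come from other areas. Gaussian moments, or equivalently scalar products of symmetric functions, are an established way to count graphs with bounded degrees (Gessel 1990; Caizergues and de Panafieu 2023). Chyzak and Mishna (2026) derive differential equations for regular graphs by reduction. Our reduction is in the style of Griffiths (1969), and deforming to a well-behaved instance is familiar from point counting (Lauder 2004). Evaluating blocks of a recurrence at many points goes back to Chudnovsky and Chudnovsky (1988); see Johansson (2014) for recurrences with parameters. Summing out some variables into a polynomial that is then evaluated in bulk is the pattern of the polynomial method (Lokshtanov et al. 2017).

Compared with the WFOMC algorithms above, ours bring the coefficient of $p$ below one with no assumption on how the 1-types interact. The main obstacle is that counting quantifiers produce factors such as $(k-1)^k$, which satisfy no linear recurrence with polynomial coefficients. We overcome it by separating the base from the exponent for a quarter of the 1-types.

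## WFOMC for Universal Formulas

The language has unary and binary predicates and equality, but no constants or function symbols. The sentence is fixed, and "bounded" means bounded by a constant depending on it. We assume that $n$ exceeds such a constant. All algorithms are deterministic, and time counts bit operations on a random access machine.

We write $O^*(T)$ for a bound that is $O(Tn^\eta)$ for every $\eta>0$. For vectors of non-negative integers we use $|a|=\sum_ia_i$, $a!=\prod_ia_i!$ and $X^a=\prod_iX_i^{a_i}$, with $0^0=1$. The $i$-th unit vector is $\mathbf 1_i$, and $[\,\cdot\,]$ is the truth value, 0 or 1, of a condition.

We first count modulo a prime. The next section recovers exact values.

**Definition 1.** A sentence $\Phi$ has *modular exponent* $\gamma\ge0$ if, given $n$, a prime $\ell$ with $n^2<\ell\le n^3$, and symmetric weights in $\mathbb F=\mathbb F_\ell$, one can compute $\mathrm{WFOMC}(\Phi,w,n)\in\mathbb F$ in time $O^*(n^\gamma)$.

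We use the standard quasi-linear algorithms for multiplication, interpolation and Chinese remaindering (von zur Gathen and Gerhard 2013), and the following result.

**Lemma 1** (Kedlaya and Umans 2011). *Fix $f\ge1$ and $\eta>0$. A polynomial over $\mathbb F_\ell$ in $f$ variables, of degree less than $\sigma$ in each, can be evaluated at $M$ given points in time $O((\sigma^f+M)^{1+\eta}\log^2\ell)$.*

Consider $\forall xy.\Psi(x,y)$ with $\Psi$ quantifier-free. A *1-type* assigns truth values to all atoms $U(x)$ and $R(x,x)$. It is *valid* if it satisfies $\Psi(x,x)$. Number the valid 1-types $1,\dots,p$, and let $w_i$ be the product of the weights of the literals of type $i$. We assume $p\ge1$, since otherwise there are no models.

A *2-table* $\tau$ assigns truth values to all atoms $R(x,y)$ and $R(y,x)$, and its weight $w(\tau)$ is defined in the same way. Let $\mathcal T_{ij}$ be the set of 2-tables that satisfy $\Psi(x,y)\wedge\Psi(y,x)$ when $x\ne y$ have types $i$ and $j$. Put $\rho_{ij}=\sum_{\tau\in\mathcal T_{ij}}w(\tau)$. The formula of Beame et al. (2015) is
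$$\mathrm{WFOMC}(\forall xy.\Psi,w,n)=\sum_{|k|=n}\binom nk\prod_iw_i^{k_i}\prod_{i\le j}\rho_{ij}^{k(i,j)},\tag{1}$$
where $k(i,i)=\binom{k_i}2$ and $k(i,j)=k_ik_j$ for $i<j$.

Partition the types into sets $I_1,I_2$ and write $k=(a,b)$ accordingly. Define
$$\pi(a)=\prod_{i\in I_1}\frac{w_i^{a_i}}{a_i!}\prod_{\substack{i\le j\\ i,j\in I_1}}\rho_{ij}^{a(i,j)},\qquad X_i(b)=\prod_{j\in I_2}\rho_{ij}^{b_j}\quad(i\in I_1),\tag{2}$$
and define $\pi(b)$ likewise on $I_2$. The term of (1) indexed by $(a,b)$ is $n!\,\pi(a)\pi(b)X(b)^a$. Once the inverse factorials are tabulated, each quantity in (2) costs $O(\log n)$ field operations.

**Example 1.** We adapt the running example of Malhotra and Serafini. Let
$$\Psi=\neg R(x,x)\wedge\big(U(x)\wedge R(x,y)\to U(y)\big)$$
with unit weights. Type 1 contains $\neg U(x)$ and type 2 contains $U(x)$. Then $\rho_{11}=\rho_{22}=4$ and $\rho_{12}=2$. For $I_1=\{1\}$ we have $X(b)=2^b$.

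**Theorem 1.** *A sentence $\forall xy.\Psi$ with $p$ valid 1-types has modular exponent $\lceil p/2\rceil$.*

*Proof.* For $p=1$ the sum (1) has a single term. Otherwise take $|I_1|=\lceil p/2\rceil$ and let $Z_j(X)=\sum_{|a|=j}\pi(a)X^a$. Then (1) equals
$$n!\sum_{\nu=0}^n\ \sum_{|b|=\nu}\pi(b)\,Z_{n-\nu}(X(b)).$$
Fix $\nu$. There are $O(n^{\lceil p/2\rceil-1})$ vectors $b$ with $|b|=\nu$. The polynomial $Z_{n-\nu}$ is homogeneous, and its value at the origin is $[\nu=n]$. Every other point can be rescaled so that its first nonzero coordinate is 1. Group the points by the position of that coordinate. Each group requires evaluating one polynomial of degree at most $n$ in $\lceil p/2\rceil-1$ variables. This takes time $O^*(n^{\lceil p/2\rceil-1})$ by Lemma 1, or trivially if no variable remains. Summing over $\nu$ gives the bound. ∎

## WFOMC for Cardinality Constraints

Let $P_1,\dots,P_r$ be predicates whose arities sum to $\kappa$, and let $|P^\omega|$ be the number of true ground atoms of $P$ in $\omega$. Let $g$ be an integer function of their cardinalities, given as a table of $O(n^\kappa)$ entries of $O(n^2)$ bits each. Define
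$$\mathrm{WFOMC}_g(\Phi,w,n)=\sum_{\omega\models\Phi}g(|P_1^\omega|,\dots,|P_r^\omega|)\,w(\omega).$$
Cardinality constraints are the case in which $g$ takes values in $\{0,1\}$. Ordinary WFOMC is the case $\kappa=0$, $g=1$. The next lemma combines the interpolation argument of Kuželka (2021) with Chinese remaindering.

**Lemma 2.** *If $\Phi$ has modular exponent $\gamma$, then for fixed rational symmetric weights $\mathrm{WFOMC}_g(\Phi,w,n)$ can be computed exactly in time $O^*(n^{\gamma+2+\kappa})$.*

*Proof.* Multiplying $w(P)$ and $\bar w(P)$ by a common denominator scales all model weights by the same known factor. So we may assume integer weights.

Replace each $w(P_j)$ by $w(P_j)z_j$. The count becomes a polynomial in $z_1,\dots,z_r$, of degree at most $n^{\mathrm{arity}(P_j)}$ in $z_j$. Its coefficients are the total weights of the models with given cardinalities, and they are integers of $O(n^2)$ bits.

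For one prime $\ell$ as in Definition 1, we obtain all coefficients modulo $\ell$ by evaluating on a grid of $O(n^\kappa)$ points and interpolating one variable at a time. This takes time $O^*(n^{\gamma+\kappa})$. By Chebyshev's bounds, for a sufficiently large constant $C$ the product of the primes in $(n^2,Cn^2]$ exceeds twice the absolute value of every coefficient. We use these $O(n^2)$ primes and recover each coefficient in time $O^*(n^2)$. Finally we multiply by the entries of $g$ and add. ∎

**Corollary 1.** *For a sentence $\forall xy.\Psi$ with $p$ valid 1-types and fixed rational symmetric weights, $\mathrm{WFOMC}_g$ can be computed in time $O^*(n^{\lceil p/2\rceil+2+\kappa})$.*

The corollary applies to every FO² sentence, with $p$ counted after Skolemization.

## WFOMC for Counting Quantifiers

For a finite set $S$, let $\exists^{\in S}y$ say that the number of witnesses lies in $S$. We use the normal form
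$$\Phi=\forall xy.\Psi(x,y)\ \wedge\ \bigwedge_{s=1}^q\forall x.\big(\chi_s(x)\to\exists^{\in S_s}y.R_s(x,y)\big),\tag{3}$$
where $\Psi$ and the $\chi_s$ are quantifier-free and $S_s\subseteq\{0,\dots,m\}$. The valid 1-types of $\Phi$ are the 1-types of its language that satisfy $\Psi(x,x)$. The usual conjuncts $\forall x\exists^{=m}y.R(x,y)$ are the case $\chi_s=\top$.

Every C² sentence reduces to this form. Up to negation and renaming of variables, an innermost quantified subformula is $\exists^{\in S}y.\psi(x,y)$ with $S$ finite, where $x$ may be a dummy variable. Introduce predicates $R$ and $A$ with unit weights, add $R(x,y)\leftrightarrow\psi(x,y)$ to $\Psi$, and replace the subformula by $A(x)$.

It remains to enforce $A(x)\leftrightarrow\exists^{\in S}y.R(x,y)$, for which we use the inclusion-exclusion step of Malhotra and Serafini. Introduce $B$ with $w(B)=-1$ and $\bar w(B)=1$, add $\neg(A(x)\wedge B(x))$ to $\Psi$, and add a conjunct of (3) with $\chi=A\vee B$. Let $E$ be the truth value of the counting condition at an element $c$. Summing over $B(c)$ gives $E$ if $A(c)$ holds and $1-E$ otherwise, as required.

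We repeat this until no quantifier is left, and add the remaining formula to $\Psi$. The reduction preserves $\mathrm{WFOMC}_g$. The resulting $\Psi$, and hence $p$, does not depend on the thresholds.

**Theorem 2.** *A sentence of the form (3) with $p$ valid 1-types has modular exponent $7p/8+7/4$. Consequently, for fixed rational symmetric weights, $\mathrm{WFOMC}_g(\Phi,w,n)$ can be computed exactly in time*
$$O^*\big(n^{7p/8+15/4+\kappa}\big)\subseteq O\big(n^{7p/8+4+\kappa}\big).$$

The proof rests on three lemmas. The first gives a closed form for the weight of each vector $k$. The second gives recurrences for a deformation of this closed form. The third sums many solutions of such recurrences at once.

We may assume $q,m\ge1$, since Theorem 1 covers $q=0$ and $m$ can be increased. Put $K=qm$ and
$$\mathcal A=\mathbb F[t_1,\dots,t_q]/(t_1^{m+1},\dots,t_q^{m+1}).$$
Every nonzero monomial of $\mathcal A$ has degree at most $K$. With a second copy $t'$ of the variables, define
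$$r_{ij}(t,t')=\sum_{\tau\in\mathcal T_{ij}}w(\tau)\prod_{s:\,i\models\chi_s}t_s^{[\tau\models R_s(x,y)]}\prod_{s:\,j\models\chi_s}(t'_s)^{[\tau\models R_s(y,x)]}.$$
Then $r_{ij}(t,t')=r_{ji}(t',t)$. From now on $\rho_{ij}=r_{ij}(0,0)$, which agrees with the earlier definition when $q=0$.

Define a linear map $\lambda_i:\mathcal A\to\mathbb F$ on the monomial basis. Its value on $t^\beta$ is 1 if $\beta_s+[i\models R_s(x,x)]\in S_s$ for every $s$ with $i\models\chi_s$, and 0 otherwise.

Prescribe a type $i(c)$ for every element $c$, with $k_i$ elements of type $i$. Give each element its own copy $t_c$ of the variables. The total weight of the models with these types is
$$W(k)=\prod_iw_i^{k_i}\cdot\Big(\bigotimes_c\lambda_{i(c)}\Big)\Big(\prod_{c<c'}r_{i(c)i(c')}(t_c,t_{c'})\Big).\tag{4}$$
Indeed, expanding the product chooses a 2-table for each pair. The exponents of $t_c$ count the successors of $c$ other than $c$ itself, in each conjunct that applies to $c$. A count above $m$ makes the monomial vanish, and $\lambda_{i(c)}$ tests the remaining cases. Hence $\mathrm{WFOMC}(\Phi,w,n)=\sum_{|k|=n}\binom nkW(k)$.

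Call type $i$ *large* in $k$ if $k_i\ge2K+2$. A *sector* consists of all $k$ with $|k|=n$ that have a given set $I$ of large types and given values $k_i$ for $i\notin I$. The number of sectors is bounded, and $I\ne\emptyset$ because $n$ is large.

**Definition 2.** On polynomials in *conjugate pairs* of variables $(\xi_j,\bar\xi_j)$ over a commutative ring, the *Gaussian functional* is the linear map with
$$\mathbb E[\xi^\beta\bar\xi^{\beta'}]=\beta!\,[\beta=\beta'].$$

**Lemma 3.** *Fix a sector with large types $I$. If $\rho_{ij}=0$ for some $i,j\in I$, then $W$ vanishes on the sector. Otherwise, boundedly many field operations suffice to compute*

- *a commutative $\mathbb F$-algebra $\Lambda$ of bounded dimension,*
- *a linear map $\varphi:\Lambda\to\mathbb F$, and*
- *polynomials $F_i(\xi,\bar\xi,\mu)$ over $\Lambda$, for $i\in I$, of degree at most $K$, in boundedly many conjugate pairs and the variables $\mu=(\mu_j)_{j\in I}$,*

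*such that throughout the sector, with $k_I=(k_j)_{j\in I}$,*
$$W(k)=\prod_{i\in I}w_i^{k_i}\prod_{\substack{i\le j\\ i,j\in I}}\rho_{ij}^{k(i,j)}\cdot\varphi\Big(\mathbb E\prod_{i\in I}F_i(\xi,\bar\xi,k_I)^{k_i}\Big).\tag{5}$$

*Proof.* Suppose $\rho_{ij}=0$ with $i,j\in I$. The product of the factors $r_{ij}$ in (4) then contains only monomials of degree at least $k(i,j)$, in the variables of the elements of types $i$ and $j$. For $i\ne j$ we have $k_ik_j>K(k_i+k_j)$, and for $i=j$ we have $\binom{k_i}2>Kk_i$. In both cases the product is zero.

Now suppose $\rho_{ij}\ne0$ for all $i,j\in I$. Let $\Delta_1$ be the set of elements with a large type, and let $\Delta_0$ be the set of the boundedly many others. Let $\Lambda$ be the tensor product of the copies of $\mathcal A$ that belong to $\Delta_0$. Put
$$\varphi(u)=\prod_{i\notin I}w_i^{k_i}\cdot\Big(\bigotimes_{c\in\Delta_0}\lambda_{i(c)}\Big)\Big(u\prod_{\substack{c<c'\\ c,c'\in\Delta_0}}r_{i(c)i(c')}(t_c,t_{c'})\Big),$$
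$$r_i^0(t)=\prod_{c\in\Delta_0}r_{i\,i(c)}(t,t_c)\qquad(i\in I).$$
These account for all pairs that meet $\Delta_0$.

For the pairs inside $\Delta_1$ we take logarithms. The $(nK+1)$-st power of the ideal generated by all the $t_c$ is zero, and $nK<\ell$. So the truncated series $\exp(u)$ and $\log(1+u)$ are defined on this ideal and obey the usual identities. For $i,j\in I$ let
$$M_{ij}(t)=\log\frac{r_{ij}(t,0)}{\rho_{ij}},\qquad C_{ij}(t,t')=\log\frac{r_{ij}(t,t')}{\rho_{ij}}-M_{ij}(t)-M_{ji}(t').$$
We have $C_{ij}(t,t')=C_{ji}(t',t)$ and $C_{ij}(t,0)=C_{ij}(0,t')=0$. Therefore $C_{ij}(t,t')=\sum_{\beta\ne0}C_{ij\beta}(t)(t')^\beta$ with $C_{ij\beta}(0)=0$. Set
$$L_i(t,\mu)=\sum_{j\in I}\mu_jM_{ij}(t)-M_{ii}(t)-\tfrac12C_{ii}(t,t),$$
$$u_{j\beta}=\sum_{c:\,i(c)=j}t_c^\beta,\qquad u'_{j\beta}=\tfrac12\sum_{c\in\Delta_1}C_{i(c)j\beta}(t_c).$$
Summing over ordered pairs and removing the diagonal gives
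$$\sum_{\substack{c<c'\\ c,c'\in\Delta_1}}\log\frac{r_{i(c)i(c')}(t_c,t_{c'})}{\rho_{i(c)i(c')}}=\sum_{c\in\Delta_1}L_{i(c)}(t_c,k_I)+\sum_{j,\beta}u_{j\beta}u'_{j\beta}.$$

Introduce one conjugate pair for each $j\in I$ and each nonzero $\beta\in\{0,\dots,m\}^q$. Expanding the exponentials and applying Definition 2 shows that
$$\exp\Big(\sum_{j,\beta}u_{j\beta}u'_{j\beta}\Big)=\mathbb E\exp\Big(\sum_{j,\beta}\big(\xi_{j\beta}u_{j\beta}+\bar\xi_{j\beta}u'_{j\beta}\big)\Big).$$
The exponent on the right is a sum with one term for each $c\in\Delta_1$. Inside $\mathbb E$, we can therefore apply each $\lambda_{i(c)}$ to its own factor. An element of type $i$ contributes the value at $\mu=k_I$ of
$$F_i=\lambda_i\Big(r_i^0(t)\exp\Big(L_i(t,\mu)+\sum_\beta\xi_{i\beta}t^\beta+\tfrac12\sum_{j,\beta}\bar\xi_{j\beta}C_{ij\beta}(t)\Big)\Big),$$
where $\lambda_i$ acts on $t$. This proves (5). The last exponent is affine in $(\xi,\bar\xi,\mu)$ and has no constant term in $t$, so $\deg F_i\le K$. ∎

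**Example 2** (Example 1 continued). Add the conjunct $\forall x\exists^{=1}y.R(x,y)$. Then $r_{11}=r_{22}=(1+t)(1+t')$ and $r_{12}=1+t$. When both types are large, we obtain $F_1=\mu_1+\mu_2-1+\xi_1$ and $F_2=\mu_2-1+\xi_2$. Hence
$$W(k)=(n-1)^{k_1}(k_2-1)^{k_2}.$$
This is the expected count: an element outside $U$ may point to any other element, and an element of $U$ must point to another element of $U$.

In (5) the vector $k$ occurs in both the bases and the exponents. The next lemma describes a change of the exponents alone. It perturbs the polynomials so that the recurrences never divide by a function of the exponents.

**Lemma 4.** *Fix $D,h\ge1$ and $\delta\ge2$. There are homogeneous integer polynomials $G_1,\dots,G_h$ of degree $\delta$ in $D$ conjugate pairs, and integers $N,\ell_0\ge1$, with the following property.*

*Let $\Lambda$ be a commutative $\mathbb F_\ell$-algebra with $\ell>\ell_0$, let $\varepsilon\in\mathbb F_\ell\setminus\{0\}$, and let $F_1,\dots,F_h$ be polynomials over $\Lambda$ in these variables, of degree less than $\delta$. For $e\in\mathbb N^h$ let $v(e)$ be the vector with entries*
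$$\mathbb E\Big[u\prod_{i=1}^h(F_i+\varepsilon G_i)^{e_i}\Big],\qquad u\text{ a monomial of degree less than }N.$$
*Then $v(e+\mathbf 1_i)=T_i\,v(e)$ for all $e$ and $i$. The entries of the matrices $T_i$ are polynomials over $\mathbb Z[1/\ell_0!]$ in $e$, $\varepsilon$, $\varepsilon^{-1}$ and the coefficients of $F_1,\dots,F_h$. These polynomials depend only on $D$, $h$ and $\delta$.*

**Lemma 5.** *Fix $f\ge h\ge1$, and let $\sigma_0\le L=O(n)$ be powers of two. Suppose we are given*

- *square matrices $T_1,\dots,T_h$ of bounded size, whose entries are polynomials of bounded degree over $\mathbb F$ in $z=(z_1,\dots,z_h)$ and $\theta=(\theta_1,\dots,\theta_f)$;*
- *a table $\Gamma:\{0,\dots,L-1\}^h\to\mathbb F$;*
- *for each $j\le M$, where $M=n^{O(1)}$, a point $\theta^{(j)}\in\mathbb F^f$ and the initial vector $v_j(0)$ of a family that satisfies $v_j(z+\mathbf 1_i)=T_i(z,\theta^{(j)})v_j(z)$ for all $z\in\mathbb N^h$ and all $i$.*

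*Then all $M$ sums $\sum_z\Gamma(z)v_j(z)$ can be computed in time $O^*\big((L/\sigma_0)^h(\sigma_0^f+M)\big)$.*

Both lemmas are proved in the appendix.

*Proof of Theorem 2.* By Lemma 2 it suffices to prove the modular bound, and we may treat one sector at a time. Take a sector on which (5) holds. Let $n'=n-\sum_{i\notin I}k_i$, and put
$$f=|I|-1,\qquad d=\lfloor(f+2)/4\rfloor.$$
Partition $I$ into $I_1$ and $I_2$ with $|I_1|=d$. Write $k_I=(a,b)$, and define $\pi$ and $X$ by (2). Let $L$ be the least power of two greater than $Kn$.

*Step 1: separating bases from exponents.* In each $F_i$, substitute $b$ for the variables $\mu_j$ with $j\in I_2$, and call the result $F_i^b$. Keep the variables $\mu_i$ with $i\in I_1$, and give each of them a new conjugate $\bar\mu_i$. For a polynomial $F$ of degree less than $L$ in these $d$ variables, $\mathbb E[F\bar\mu^\alpha]/\alpha!$ is the coefficient of $\mu^\alpha$. Hence
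$$F(a)=\sum_{\alpha\in\{0,\dots,L-1\}^d}\frac{a^\alpha}{\alpha!}\,\mathbb E[F(\mu)\bar\mu^\alpha].\tag{6}$$

Apply Lemma 4, with $\delta=K+1$, to the polynomials $F_i^b$ for $i\in I$ together with $\bar\mu_i$ for $i\in I_1$. Name the resulting perturbations $G_i$ and $G'_i$. They do not depend on $b$, $n$ or $\ell$. The entry of $v(a,b,\alpha)$ at the monomial 1 is
$$H_\varepsilon(a,b,\alpha)=\mathbb E\Big[\prod_{i\in I}(F_i^b+\varepsilon G_i)^{k_i}\prod_{i\in I_1}(\bar\mu_i+\varepsilon G'_i)^{\alpha_i}\Big],$$
where $\mathbb E$ now acts on all conjugate pairs. This expression is also defined for $\varepsilon=0$.

For $0\le\nu\le n'$, let $\mathcal B_\nu$ be the set of vectors $b$ with $|b|=\nu$ and all entries at least $2K+2$. Let $\Gamma_\nu(a,\alpha)=\pi(a)a^\alpha/\alpha!$ if $|a|=n'-\nu$ and all entries of $a$ are at least $2K+2$. Otherwise let $\Gamma_\nu(a,\alpha)=0$. Define
$$Y(\varepsilon)=\sum_\nu\sum_{b\in\mathcal B_\nu}\pi(b)\sum_{(a,\alpha)\in\{0,\dots,L-1\}^{2d}}\Gamma_\nu(a,\alpha)\,X(b)^a\,\varphi\big(H_\varepsilon(a,b,\alpha)\big).\tag{7}$$
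The product of the $F_i^{k_i}$ in (5) has degree at most $Kn<L$. By (5) and (6), the sector therefore contributes exactly
$$\frac{n!}{\prod_{i\notin I}k_i!}\,Y(0)$$
to the model count.

Now $Y$ is a polynomial in $\varepsilon$ of degree at most $n+dL=O(n)$. Since $\ell>n^2$, we can interpolate $Y(0)$ from $O(n)$ nonzero values of $\varepsilon$. At those values the recurrences of Lemma 4 hold.

*Step 2: initial vectors.* The vector $v(0,0,0)$ consists of the constants $\mathbb E[u]$. For given $b$ and $\varepsilon$, we reach $v(0,b,0)$ from it in at most $n$ recurrence steps, keeping the polynomials $F_i^b$ fixed.

If $|I|\le2$, then $d=0$, only $\nu=n'$ contributes, and these vectors already determine (7). The cost over all $b$ and $\varepsilon$ is $O^*(n^{|I|+1})$, which is within the claimed bound.

From now on let $f\ge2$, so that $1\le d\le f/2$. Fix $\nu$ and $\varepsilon\ne0$. A vector $b\in\mathcal B_\nu$ is determined by its first $f-d$ entries, which we call $b'$. Thus $|\mathcal B_\nu|=O(n^{f-d})$, and all initial vectors together cost $O^*(n^{f-d+1})$.

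*Step 3: the inner sums.* Put $z=(a,\alpha)$. The coefficients of $F_i^b$ are polynomials of bounded degree in $b'$. Expand the vectors and matrices of Lemma 4 in a basis of $\Lambda$. The matrices for the $2d$ directions of $z$ become matrices over $\mathbb F$ of bounded size, whose entries are polynomials of bounded degree in $z$ and $b'$.

The vectors
$$v_b(z)=X(b)^a\,v(a,b,\alpha)$$
satisfy the same recurrences, with the matrix for direction $a_i$ multiplied by $X_i(b)$. So Lemma 5 applies with $h=2d$, the table $\Gamma_\nu$, and the points
$$\theta^{(b)}=(b',X(b))\in\mathbb F^f\qquad(b\in\mathcal B_\nu).$$
Applying $\varphi$ to the entry at the monomial 1 of each output gives all inner sums of (7).

Choose a power of two $\sigma_0\le L$ within a factor of two of $n^{(f-d)/f}$. Then $\sigma_0^f=O(n^{f-d})$ and $L/\sigma_0=O(n^{d/f})$. The time in Lemma 5 has exponent
$$f-d+\frac{2d^2}f=\frac{7f}8+\frac2f\Big(d-\frac f4\Big)^2\le\frac{7f}8+\frac14,$$
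because $|d-f/4|\le1/2$ and $f\ge2$. This also covers the construction of $\Gamma_\nu$, since $L^{2d}\le(L/\sigma_0)^{2d}\sigma_0^f$.

*Step 4: total cost.* We have $d\ge(f+3)/8$. For $f\le5$ this follows from $d\ge1$, and for $f\ge5$ from $d\ge(f-1)/4$. So the exponent in Step 2 satisfies $f-d+1\le7f/8+5/8$.

Each of the $O(n^2)$ pairs $(\nu,\varepsilon)$ therefore costs $O^*(n^{7f/8+5/8})$. As $f\le p-1$, the total exponent is at most
$$\frac{7(p-1)}8+\frac58+2=\frac{7p}8+\frac74.$$
∎

## WFOMC for Modulo Counting Quantifiers

The logic of Sun et al. (2026) can also test the number of witnesses modulo a fixed integer. Naming subformulas as before leads to (3) with additional conjuncts
$$\forall x.\big(A(x)\leftrightarrow\exists^{\in S\bmod Q}y.R(x,y)\big),\tag{8}$$
where $S$ is a set of residues modulo $Q$.

**Corollary 2.** *Let $\Phi$ consist of (3) and conjuncts (8) whose moduli have product $Q^*$, and let $\Phi$ have $p$ valid 1-types. For fixed rational symmetric weights, $\mathrm{WFOMC}_g(\Phi,w,n)$ can be computed in time $O(n^{7pQ^*/8+4+\kappa})$. If $q=0$, it can be computed in time $O^*(n^{\lceil pQ^*/2\rceil+2+\kappa})$.*

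*Proof.* The proofs of Theorems 1 and 2 evaluate $\sum_k\binom nkW(k)$ for arbitrary data $w_i$, $\lambda_i$, $r_{ij}$ in (4), provided that $r_{ij}(t,t')=r_{ji}(t',t)$. It suffices to supply such data with $pQ^*$ types.

Take $\ell\equiv1\pmod{Q^*}$. Consider one conjunct (8), and find $\zeta\in\mathbb F$ of order $Q$. At an element of type $i$, the truth value of the conjunct is a $Q$-periodic function of the number $e$ of its $R$-successors other than itself. By Fourier inversion it equals $\sum_{u=0}^{Q-1}c_{iu}\zeta^{ue}$ for suitable $c_{iu}\in\mathbb F$.

Replace type $i$ by $Q$ types $(i,u)$, with weights $w_ic_{iu}$ and the same $\lambda_i$. For types $(i,u)$ and $(j,u')$, multiply the weight of each 2-table $\tau$ by
$$\zeta^{\,u[\tau\models R(x,y)]+u'[\tau\models R(y,x)]}.$$
The symmetry is preserved, and summing over the labels $u$ enforces the conjunct. Repeat this for every conjunct (8).

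By the prime number theorem for arithmetic progressions, Lemma 2 can use only primes $\ell\equiv1\pmod{Q^*}$ in $(n^2,Cn^2]$. The roots of unity are needed once per prime. For $Q\le2$ they are $\pm1$. If some modulus is at least 3, exhaustive search over all these primes costs $O^*(n^4)$. This is within both bounds, since then $pQ^*\ge3$. ∎

## Conclusion

Exact WFOMC in the two-variable fragment does not require a pass over all 1-type vectors. For fixed sentences in normal form and fixed rational weights, the degree is at most $7p/8+4$ with counting quantifiers and $\lceil p/2\rceil+2+o(1)$ for universal sentences. Cardinality constraints add the total arity of the constrained predicates. We do not know whether the coefficients $7/8$ and $1/2$ are optimal. The matrices of Lemma 4 can be very large, so a practical version of the algorithm would need smaller recurrences.

## Appendix

### Recurrences for Gaussian Moments

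*Proof of Lemma 4.* List the $2D$ variables as $y_1,\dots,y_{2D}$, write $\partial_j=\partial/\partial y_j$, and put $V=\sum_j\xi_j\bar\xi_j$. Checking on monomials gives the integration-by-parts rule
$$\mathbb E[\partial_jF]=\mathbb E[F\,\partial_jV].\tag{9}$$

*Choice of the $G_i$.* We require that at each nonzero $y\in\mathbb C^{2D}$, those of $V,G_1,\dots,G_h$ that vanish at $y$ have linearly independent gradients.

This holds for $V$ alone, since $V$ is nondegenerate. Suppose it holds for $V,G_1,\dots,G_{i-1}$. Then every subfamily, including the empty one, defines a smooth and possibly empty subvariety of $\mathbb P^{2D-1}$. By Bertini's theorem, the forms of degree $\delta$ that meet all these finitely many subvarieties transversally contain a nonempty Zariski-open set. That set contains an integer point, which we take as $G_i$.

For $y\ne0$ let $J(y)=\{i:G_i(y)=0\}$. We claim that $\nabla V(y)$ and the $\nabla G_i(y)$ with $i\in J(y)$ are linearly independent. If $V(y)=0$, this is the requirement above. If $V(y)\ne0$, the $\nabla G_i(y)$ are independent, and Euler's identity gives $y\cdot\nabla G_i(y)=0$ and $y\cdot\nabla V(y)=2V(y)\ne0$. So $\nabla V(y)$ lies outside their span.

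For $J\subseteq\{1,\dots,h\}$ and a set $E$ of $|J|+1$ variables, put $\nu_J=\delta h-|J|$ and
$$\Omega_{J,E}=\prod_{i\notin J}G_i\cdot\det\frac{\partial(V,(G_i)_{i\in J})}{\partial E}.$$
This is zero or homogeneous of degree $\nu_J+1$. By the claim, every $y\ne0$ has $\Omega_{J(y),E}(y)\ne0$ for some $E$. By the Nullstellensatz there is an $N\ge1$ such that every monomial $u$ of degree at least $N$ can be written as
$$u=\sum_{J,E}g_{J,E}\,\Omega_{J,E},\tag{10}$$
where $g_{J,E}$ is zero or homogeneous of degree $\deg u-\nu_J-1$. Equation (10) is a rational linear system in the coefficients of the $g_{J,E}$, so these can be taken rational.

*Lowering the degree.* Treat $\varepsilon$ and the coefficients of the $F_i$ as indeterminates. Let $\mathcal R$ be the $\mathbb Q$-algebra generated by them and $\varepsilon^{-1}$. Write $\tilde F_i=F_i+\varepsilon G_i$ and $\tilde F^e=\prod_i\tilde F_i^{e_i}$. For given $J$ and $E$, consider the derivation
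$$\mathcal D(F)=\prod_{i\notin J}\tilde F_i\cdot\det\frac{\partial(F,(\tilde F_i)_{i\in J})}{\partial E}=\sum_jc_j\,\partial_jF.$$
It has the following properties, where all degrees refer to $y$.

1. $\deg c_j\le\nu_J$.
2. $\mathcal D(\tilde F_i)=o_i\tilde F_i$ for a polynomial $o_i$ of degree at most $\nu_J-1$. For $i\in J$ the determinant has two equal rows, so $o_i=0$. For $i\notin J$ the prefactor contains $\tilde F_i$.
3. $\mathcal D(V)-\varepsilon^h\Omega_{J,E}$ has degree at most $\nu_J$, because $\deg F_i<\delta$.

Let $g$ be a polynomial. Apply (9) to $gc_j\tilde F^e$ and sum over $j$. For every $e\in\mathbb N^h$ this gives
$$\mathbb E[g\,\mathcal D(V)\tilde F^e]=\mathbb E\Big[\Big(\sum_j\partial_j(gc_j)+g\sum_ie_io_i\Big)\tilde F^e\Big].$$
Hence $\mathbb E[g\,\Omega_{J,E}\tilde F^e]=\mathbb E[g'\tilde F^e]$, where
$$g'=g\big(\Omega_{J,E}-\varepsilon^{-h}\mathcal D(V)\big)+\varepsilon^{-h}\Big(\sum_j\partial_j(gc_j)+g\sum_ie_io_i\Big).$$
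The coefficients of $g'$ lie in $\mathcal R[e]$, and properties 1–3 give $\deg g'\le\deg g+\nu_J$.

Together with (10), this replaces any monomial $u$ of degree at least $N$ in $\mathbb E[u\tilde F^e]$ by a polynomial of smaller degree with coefficients in $\mathcal R[e]$. By induction on the degree, for every polynomial $F$ over $\mathcal R$, the value $\mathbb E[F\tilde F^e]$ is an $\mathcal R[e]$-linear combination of the entries of $v(e)$. The same combination works for all $e$. Taking $F=u\tilde F_i$, for each monomial $u$ of degree less than $N$, gives the rows of $T_i$.

Only finitely many rational coefficients occur in the $T_i$. Choose $\ell_0$ larger than all their denominators. The entries of $v(e)$ are integer polynomials in $\varepsilon$ and the coefficients of the $F_i$. So the identities $v(e+\mathbf 1_i)=T_iv(e)$ hold over $\mathbb Z[1/\ell_0!]$, and they specialize to every $\Lambda$ and $\varepsilon$ in the statement. ∎

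### Summing Many Solutions of a Recurrence

*Proof of Lemma 5.* For each power of two $\sigma\le L$, partition $\{0,\dots,L-1\}^h$ into $(L/\sigma)^h$ cubes of side $\sigma$. For a cube $Q$ with least corner $z_Q$, we construct matrices $S_Q,U_{Q,1},\dots,U_{Q,h}$ over $\mathbb F[\theta]$ such that, for every $j$,
$$\sum_{z\in Q}\Gamma(z)v_j(z)=S_Q(\theta^{(j)})\,v_j(z_Q),\qquad v_j(z_Q+\sigma\mathbf 1_i)=U_{Q,i}(\theta^{(j)})\,v_j(z_Q).$$

For $\sigma=1$, take $S_Q=\Gamma(z_Q)\,\mathrm{Id}$ and $U_{Q,i}=T_i(z_Q,\theta)$.

A cube $Q$ of side $2\sigma$ has children $Q_\beta$ with corners $z_Q+\sigma\beta$, for $\beta\in\{0,1\}^h$. We reach the corner of $Q_\beta$ from $z_Q$ in at most $h$ moves, each going from one child's corner to another's in a positive coordinate direction. Let $\Pi_\beta$ be the product of the children's $U$-matrices along such a path, with later moves on the left. Then
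$$S_Q=\sum_\beta S_{Q_\beta}\Pi_\beta,\qquad U_{Q,i}=U_{Q_{\mathbf 1_i},i}\;U_{Q_0,i}\tag{11}$$
have the required properties. Each cube needs boundedly many matrix operations.

Let $c$ bound the degrees of the $T_i$ in $\theta$. By induction on (11), a cube of side $\sigma$ has $\deg U_{Q,i}\le c\sigma$ and $\deg S_Q\le hc\sigma$. The algorithm has three phases.

1. Compute the matrices as polynomials for all sides $\sigma\le\sigma_0$. With Kronecker substitution and fast multiplication, side $\sigma$ costs $O^*((L/\sigma)^h\sigma^f)$. Since $f\ge h$, this bound is largest at $\sigma_0$, and there are $O(\log n)$ sides.
2. Evaluate the matrices of all cubes of side $\sigma_0$ at all $M$ points. By Lemma 1 this costs $O^*((L/\sigma_0)^h(\sigma_0^f+M))$.
3. For each point separately, continue (11) with matrices over $\mathbb F$ up to side $L$, and multiply the final $S_Q$ by $v_j(0)$. This takes $O((L/\sigma_0)^hM)$ field operations.

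Each phase is within the stated bound. ∎
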